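# Direct Proofs of Hoffman-Type Estimates in Convex, Eigenvalue and Semidefinite Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the subdifferential formula for the optimal Hoffman constant of a proper lower semicontinuous convex function on a Banach space. It uses a Lipschitz envelope and one telescoping sum in place of Ekeland's principle and the subdifferential sum rule. We then prove the three matrix estimates that Azé and Hiriart-Urruty derived from this formula, under their assumptions, by exhibiting a feasible point in each case.

**Key words:** Convex inequalities; Hoffman-type estimates; Lipschitz envelope; Eigenvalue constraints; Semidefinite constraints

## 1. Introduction and the general result

Hoffman's theorem [11] bounds the distance to the solution set of a consistent finite system of linear inequalities by a multiple of the residual. For its many extensions, see [1, 2, 5, 6, 7, 12]. The paper [3] of Azé and Hiriart-Urruty is built on a formula from [1] for the optimal constant in a convex inequality, and deduces from it three estimates for matrix constraints. We first give a simpler proof of that formula, in full generality. In Sections 2 and 3 we prove the three estimates directly, without the formula.

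In an arbitrary Banach space, the proofs of the formula known to us have two ingredients; see [2, 3], and [5, Proposition 3.1] for a particularly concise version. Ekeland's variational principle [9] supplies a minimizer of a perturbed function. The subdifferential sum rule, or the equivalent identification of the slope with the least norm of a subgradient, then supplies a small subgradient there. Proximal points can replace the first ingredient when they exist [8], but in this generality they need not exist. The proof below invokes neither result.

Our notation is as follows. Let $(X,\|\cdot\|)$ be a real Banach space, with dual norm $\|\cdot\|_*$, and let $d$ and $d_*$ be the corresponding distances. For $f:X\to\mathbb R\cup\{+\infty\}$, we put $f^+=\max(f,0)$ and

$$[f\leqslant 0]=\{x: f(x)\leqslant 0\},\qquad [f>0]=\{x: f(x)>0\}.$$

The convex subdifferential $\partial f(x)$ is empty when $f(x)=+\infty$, and $\inf\emptyset=+\infty$.

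We use the Hahn–Banach theorem in this form: *a convex $\tau$-Lipschitz function $g:X\to\mathbb R$ has, at every point $z$, a subgradient of norm at most $\tau$.* Indeed, any linear form below the sublinear directional derivative $g'(z;\cdot)$ will do, since $g'(z;h)\leqslant g(z+h)-g(z)\leqslant\tau\|h\|$.

**THEOREM 1.1** ([1]; [3, Theorem 1.1]). *For every proper lower semicontinuous convex function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space,*

$$\inf_{x\in[f>0]} d_*(0,\partial f(x))=\inf_{x\in[f>0]}\frac{f(x)}{d(x,[f\leqslant 0])},\tag{1}$$

*the right-hand side being read as $0$ when $[f\leqslant 0]$ is empty.*

*Proof.* Write $S=[f\leqslant0]$, and call $\sigma$ and $\rho$ the left and right sides of (1). If $f(x)>0$, $\xi\in\partial f(x)$ and $y\in S$, then

$$f(x)\leqslant f(x)-f(y)\leqslant\|\xi\|_*\|x-y\|.$$

Taking infima gives $\rho\leqslant\sigma$, which also holds trivially if $S=\emptyset$.

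For the reverse inequality, we may assume $\sigma>0$. Fix $0<\tau<\sigma$ and put

$$g(x)=\inf_{y\in X}\{f^+(y)+\tau\|x-y\|\}.\tag{2}$$

Then $0\leqslant g\leqslant f^+$, and $g$ is finite because $f$ is proper. The expression in braces is $\tau$-Lipschitz in $x$ and convex in $(x,y)$, so $g$ is $\tau$-Lipschitz and convex.

(a) *If $g(z)=f^+(z)$, then $z\in S$.* Suppose instead that $g(z)=f(z)>0$, and take $\xi\in\partial g(z)$ with $\|\xi\|_*\leqslant\tau$. For $y$ near $z$ we have $f^+(y)\geqslant g(y)>0$, hence

$$f(y)\geqslant g(y)\geqslant f(z)+\langle\xi,y-z\rangle.$$

Thus $z$ minimizes the convex function $f-\xi$ locally, and therefore globally. So $\xi\in\partial f(z)$, contrary to $\tau<\sigma$.

(b) Let $x_0\in X$ and $\varepsilon>0$. By (2), we can choose $x_1,x_2,\dots$ successively so that

$$f^+(x_k)+\tau\|x_k-x_{k-1}\|\leqslant g(x_{k-1})+2^{-k}\varepsilon.$$

Subtract $g(x_k)$ from both sides and sum. The values of $g$ on the right telescope, and $g\geqslant0$, so

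$$\sum_{k\geqslant1}(f^+-g)(x_k)+\tau\sum_{k\geqslant1}\|x_k-x_{k-1}\|\leqslant g(x_0)+\varepsilon.\tag{3}$$

Both series have nonnegative terms, so both converge. The second shows that $(x_k)$ has a limit $z$, with $\tau\|x_0-z\|\leqslant g(x_0)+\varepsilon$. The first shows that $(f^+-g)(x_k)\to0$. Being nonnegative and lower semicontinuous, $f^+-g$ vanishes at $z$, and (a) gives $z\in S$. Hence $S\neq\emptyset$ and

$$\tau\, d(x_0,S)\leqslant f^+(x_0)+\varepsilon.$$

As $x_0$, $\varepsilon$ and $\tau<\sigma$ were arbitrary, $\rho\geqslant\sigma$. □

**REMARK 1.1.** The function (2) is the classical Pasch–Hausdorff envelope. The link used in (a), between its contact points and bounded subgradients, is also classical; see Hiriart-Urruty [10]. The sequence in (b) is a proximal iteration with summable errors, in the spirit of [14], with the norm in place of its square.

The limit $z$ minimizes $f^++\tau\|\cdot-z\|$, so it is the kind of point usually obtained from [9] or from the earlier ordering argument of [4]. The simplification is that one function does the work of both usual ingredients. Since progress is measured by $g$, the single inequality (3) gives convergence, the distance bound and minimality of the limit. No partial order, nested sets or diameter estimate is needed. Since the same $g$ is convex and Lipschitz, it also provides the subgradient, with no sum rule.

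**REMARK 1.2.** Completeness is used only to obtain $z$, and it cannot be dispensed with. Let $X$ be any incomplete normed space, take $p\notin X$ in its completion, and set $f(x)=\|x-p\|$. Then $[f\leqslant0]=\emptyset$, so $\rho=0$. For $\xi\in\partial f(x)$, letting $y\to p$ in $f(x)-f(y)\leqslant\|\xi\|_*\|x-y\|$ gives $\|\xi\|_*\geqslant1$. Thus (1) fails.

## 2. Optimal estimates in eigenvalue inequality constraints

Let $\mathscr S_n$ be the space of real symmetric $n\times n$ matrices, with the norm $\|M\|=(\operatorname{Trace}M^2)^{1/2}$ and the semidefinite order $\preceq$. The identity matrix $I$ has norm $\sqrt n$, so the Cauchy–Schwarz inequality gives

$$\operatorname{Trace}M\leqslant\sqrt n\,\|M\|.\tag{4}$$

Both estimates of this section come from moving in the direction $\pm I$, and their optimality comes from (4). The use of a recession direction to obtain an error bound goes back at least to Deng [6]; see also [7].

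### 2.1. THE SUM OF THE $m$ LARGEST EIGENVALUES

For $1\leqslant m\leqslant n$, let $f_m(M)$ be the sum of the $m$ largest eigenvalues of $M$, and let $\mathscr K_m=[f_m\leqslant0]$.

**THEOREM 2.1** ([3, Theorem 2.1]). *For all $X\in\mathscr S_n$,*

$$d(X,\mathscr K_m)\leqslant\frac{\sqrt n}{m}\,(f_m(X))^+,$$

*and the constant $\sqrt n/m$ is optimal.*

*Proof.* Put $t=(f_m(X))^+/m$. Then $f_m(X-tI)=f_m(X)-mt\leqslant0$, so $d(X,\mathscr K_m)\leqslant t\sqrt n$.

Every $M\in\mathscr K_m$ satisfies $\operatorname{Trace}M\leqslant (n/m)f_m(M)\leqslant0$, so (4) gives $\|I-M\|\geqslant\sqrt n$. Since $f_m(I)=m$, the estimate is an equality at $X=I$. □

### 2.2. THE BARRIER FUNCTION log(det)

Let $\mathscr D=\{M\succeq0:\det M\geqslant1\}$. The next statement contains [3, Theorem 2.4] and adds a sharper intermediate bound.

**THEOREM 2.2.** *For all $X\succ0$,*

$$d(X,\mathscr D)\leqslant\sqrt n\,\bigl(1-(\det X)^{1/n}\bigr)^+\leqslant\frac1{\sqrt n}\bigl(\log\det X^{-1}\bigr)^+,$$

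*and $1/\sqrt n$ is the optimal constant in the inequality between the outer terms.*

*Proof.* We may assume $a:=(\det X)^{1/n}<1$. Put $t=1-a$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X$. As in the usual proof of Minkowski's determinant inequality, we bound two geometric means by the corresponding arithmetic means:

$$\frac{a+t}{\det(X+tI)^{1/n}}=\Bigl(\prod_i\frac{\lambda_i}{\lambda_i+t}\Bigr)^{1/n}+\Bigl(\prod_i\frac{t}{\lambda_i+t}\Bigr)^{1/n}\leqslant1.$$

Thus $X+tI\in\mathscr D$, which is the first inequality. The second is $1-a\leqslant-\log a$.

Every $M\in\mathscr D$ satisfies $\operatorname{Trace}M\geqslant n(\det M)^{1/n}\geqslant n$. For $0<s<1$, (4) therefore gives

$$\frac{d(sI,\mathscr D)}{\log\det (sI)^{-1}}\geqslant\frac{\sqrt n\,(1-s)}{-n\log s},$$

and the right-hand side tends to $1/\sqrt n$ as $s\to1$. □

## 3. An explicit estimate in semidefinite inequality constraints

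Let $\mathscr A$ be a linear map from the Euclidean space $\mathbb R^m$ to $\mathscr S_n$, let $B\in\mathscr S_n$, and put

$$\mathscr F=\{x\in\mathbb R^m:\mathscr A(x)\preceq B\}.$$

In [3, Theorem 3.1], the existence of the constant below is deduced from Theorem 1.1, a separation argument, conjugate functions and a criterion for good asymptotic behaviour. Robinson's device [13] of moving towards a strictly feasible point is enough, once it is applied modulo $\ker\mathscr A$. It also gives a value for the constant.

**THEOREM 3.1.** *Suppose that $P:=B-\mathscr A(x_0)\succ0$ for some $x_0\in\mathbb R^m$, and that*

$$\lambda_{\max}(\mathscr A(h))\leqslant0\ \Longrightarrow\ \mathscr A(h)=0.\tag{5}$$

*Then, for some $c>0$,*

$$d(x,\mathscr F)\leqslant c\,\bigl(\lambda_{\max}(\mathscr A(x)-B)\bigr)^+\quad\text{for all }x\in\mathbb R^m.$$

*If $\mathscr A\neq0$, one may take*

$$c=\frac{\lambda_{\max}(P)}{\mu\,\lambda_{\min}(P)},\qquad \mu=\min\{\lambda_{\max}(\mathscr A(h)):h\in(\ker\mathscr A)^\perp,\ \|h\|=1\}.$$

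*Proof.* If $\mathscr A=0$, then $\mathscr F=\mathbb R^m$ and any $c$ works. Otherwise, $\mu>0$ by (5) and compactness.

Let $x$ satisfy $r:=\lambda_{\max}(\mathscr A(x)-B)>0$, and put $s=r/\lambda_{\min}(P)$. Then

$$\mathscr A(x-x_0)\preceq P+rI\preceq(1+s)P.$$

Let $h$ be the orthogonal projection of $(x-x_0)/(1+s)$ on $(\ker\mathscr A)^\perp$, so that $\mathscr A(h)\preceq P$. This gives both $\mu\|h\|\leqslant\lambda_{\max}(P)$ and

$$\mathscr A(x-sh)=\mathscr A(x_0)+\mathscr A(h)\preceq B.$$

Hence $x-sh\in\mathscr F$, and $d(x,\mathscr F)\leqslant s\|h\|\leqslant cr$. □
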